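\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Short Proof of the Yamamoto--Smith Bound for Mass Chains, with a Necessary Pole Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yamamoto and Smith on a chain of $N$ identical masses with identical passive connections, driven by a movable point. The theorem bounds, uniformly in $N$, the $\mathcal{H}_\infty$-norm of the transfer function from the movable point to each intermass displacement. It assumes positive static stiffness, positive damping at zero frequency, and that a normalised frequency response of the connection avoids the interval $[-4,0)$. The new proof rests on one estimate for a finite geometric series. Like the original proof, it needs the admittance to have no imaginary-axis pole at a finite nonzero frequency. This condition is absent from the original statement, and it is shown that the conclusion fails whenever the other hypotheses hold and this one does not.
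\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} subject of this paper is the response of a long chain of masses to a motion imposed at one end. If the masses are the floors of a building and the imposed motion is that of the ground, the quantities of interest are the relative displacements of adjacent floors. One would like to bound these without reference to the number of floors.

Yamamoto and Smith \cite[Theorem~7]{YS16} obtained such a bound in the $\mathcal{H}_\infty$-norm. They consider masses $m$ joined by admittances $Y(s)=k/s+Y_1(s)$, where $k>0$, $Y_1$ is positive real, $Y_1(0)>0$, and $h(s)=ms/Y(s)$ avoids $[-4,0)$ on the imaginary axis. Their result concerns individual displacements. For the vector of all of them, it is known from work on vehicle platoons that the norm grows without bound \cite{Bar05}. The proof in \cite{YS16} derives a M\"obius recursion in the chain length, and solves it by means of its fixed points and a conjugacy. The solution is then estimated separately in two frequency ranges. The hard range is that of low frequencies, where one must control how closely a spiral in the unit disc approaches $-1$.

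The closest later work is by Pates and Yamamoto, and concerns the first intermass displacement only. In \cite{PY18a} they bound it for a one-parameter family of impedances, using an invariant disc for the recursion which is verified by a Schur complement calculation. From this they obtain a pointwise bound for other impedances, independent of the chain length and defined by a minimisation. In \cite{PY18b} they derive lower bounds from the behaviour near open-loop poles. A description of platoons by travelling and reflected waves is developed in \cite{Mar14}.

In the present paper every intermass displacement is written as a fraction whose numerator contains a finite geometric series. When the triangle inequality is applied to the numerator and the denominator, the chain length cancels. What remains is the bound
\[
\frac{2}{\re\sqrt{1+4/h}}\qquad\mbox{for } h\notin[-4,0].
\]
The theorem then follows from two terms of a Laurent expansion and compactness. The argument needs no recursion in the chain length and no estimate of a phase, and it uses no result from \cite{YS16,PY18a,PY18b}.

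One correction to the statement in \cite{YS16} is required. As printed, it allows $Y_1$ to have a pole $j\omega_0$ with $0<\omega_0<\infty$, since then $h(j\omega_0)=0\notin[-4,0)$. Its proof excludes this case tacitly, by using $h(j\omega)\notin[-4,0]$ for all $\omega\neq0$ \cite[Appendix~D]{YS16}. We make the exclusion explicit, and show that the conclusion is false in every excluded case. The proof given here therefore covers all cases in which the printed statement is true.

Sections~\ref{sec:prelim} and~\ref{sec:probf} recall the facts needed on passivity and set out the model and assumptions. Section~\ref{sec:stability} shows that the square root above has positive real part. Section~\ref{sec:main} contains the pointwise estimate, the boundedness result (Theorem~\ref{thm:main}), the necessity of the pole condition (Theorem~\ref{thm:pole}) and two examples. Section~\ref{sec:concl} concludes.

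\section{Preliminaries}\label{sec:prelim}
\subsection{Background on Positive-Real Functions}
The admittance $Y(s)$ of a linear mechanical one-port is the transfer function from relative velocity to force, and its impedance is $Z(s)=1/Y(s)$. Passivity corresponds to $Y$ being \emph{positive real}. As in \cite{YS16}, this means that $Y$ is real-rational, and is analytic with $\re Y(s)\geq0$ for $\re s>0$. We use one standard fact \cite{And06}: the poles of a positive-real function on the imaginary axis, including any at infinity, are simple and have positive residues. In particular,
\begin{equation}\label{eq:infty}
\lim_{s\to\infty}Y(s)/s\in[0,\infty).
\end{equation}

\section{Problem Formulation}\label{sec:probf}
\subsection{General notation}
We write $\mathbb{C}_+=\{s\in\mathbb{C}:\re s\geq0\}$ and $\|G\|_\infty=\sup_{\re s>0}|G(s)|$. The symbol $\sqrt{z}$ denotes the principal square root, which is continuous and has positive real part on $\mathbb{C}\setminus(-\infty,0]$.

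\subsection{Chain model}
Let $x_0$ be the displacement of the movable point, and $x_1,\dots,x_N$ those of $N$ masses $m>0$, all starting from rest. Consecutive points are joined by the admittance $Y(s)$. With the convention $x_{N+1}=x_N$ for the free end, the Laplace transforms satisfy
\[
ms^2\hat x_n=sY(s)(\hat x_{n-1}-2\hat x_n+\hat x_{n+1}),\qquad n=1,\dots,N.
\]
Put
\[
h(s)=msZ(s),\qquad g(s)=\frac{1}{h(s)}=\frac{Y(s)}{ms},\qquad y_n=\frac{\hat x_n}{\hat x_0}.
\]
The equations become
\begin{equation}\label{eq:chain}
y_{n-1}+y_{n+1}=(h+2)y_n\quad(1\leq n\leq N),\qquad y_0=1,\qquad y_{N+1}=y_N.
\end{equation}
This is a linear system for $y_1,\dots,y_N$ with matrix $hI-H_N$, where $H_N$ is symmetric and tridiagonal, with diagonal $(-2,\dots,-2,-1)$ and ones beside the diagonal. By Gershgorin's theorem the eigenvalues of $H_N$ lie in $[-4,0]$. Hence \eqref{eq:chain} has a unique solution for each $h\in\mathbb{C}\setminus[-4,0]$. Define the rational functions
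\[
F_N^{(i)}(h)=y_{i-1}-y_i,\qquad 1\leq i\leq N.
\]
Then $-F_N^{(i)}(h(s))$ is the transfer function from $x_0$ to the intermass displacement $x_i-x_{i-1}$, in agreement with the notation of \cite{YS16}.

We consider the following assumptions.
\begin{itemize}
\item[(A1)] $Y(s)=k/s+Y_1(s)$, where $k>0$ and $Y_1$ is positive real with $0<Y_1(0)<\infty$.
\item[(A2)] $h(j\omega)\notin[-4,0)$ for all $\omega\geq0$.
\item[(A3)] $Y_1$ has no pole $j\omega$ with $0<\omega<\infty$. Equivalently, $h(j\omega)\neq0$ for these $\omega$.
\end{itemize}
The first two are the stated hypotheses of \cite[Theorem~7]{YS16}, and the third is the tacit one. A pole at infinity, such as that of a parallel inerter, is allowed.

\section{Stability of Passive Interconnection}\label{sec:stability}
A pole of the chain can occur only where $h(s)$ is an eigenvalue of $H_N$. The next statement keeps $h(s)$ away from these values. It plays the role of the stability criterion \cite[Theorem~2]{YS16}.

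\begin{Thm}\label{thm:w}
Under (A1)--(A3), the function $w(s)=\sqrt{1+4g(s)}$ is continuous and has positive real part on $(\mathbb{C}_+\cup\{\infty\})\setminus\{0\}$. Moreover, $h(s)\in\mathbb{C}\setminus[-4,0]$ for $\re s>0$.
\end{Thm}
\begin{IEEEproof}
By (A1), (A3) and \eqref{eq:infty}, $g$ is finite and continuous on this set, and $g(\infty)\geq0$. Suppose that $g(s)=-t$ with $t\geq1/4$ at a finite point of the set. If $\re s>0$, then $Y(s)=-tms$ contradicts positive realness. If $\re s=0$, then $h(s)=h(\bar s)=-1/t$ contradicts (A2). So $1+4g$ avoids $(-\infty,0]$, or equivalently $h$ avoids $[-4,0)$. Finally, $h(s)$ is finite and nonzero for $\re s>0$, because there $Y$ is analytic and $\re Y(s)\geq\re(k/s)>0$.
\end{IEEEproof}

\section{Intermass Displacements}\label{sec:main}
\subsection{Solution of the Chain Equations}
Fix $h\in\mathbb{C}\setminus[-4,0]$ and let $\zeta$ be either solution of
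\begin{equation}\label{eq:zeta}
\zeta+\zeta^{-1}=h+2.
\end{equation}
Then $|\zeta|\neq1$, since otherwise $h+2\in[-2,2]$. Both $\zeta^n$ and $\zeta^{-n}$ satisfy the difference equation in \eqref{eq:chain}. The combination
\[
y_n=\frac{\zeta^n+\zeta^{2N+1-n}}{1+\zeta^{2N+1}}
\]
also has $y_0=1$ and $y_{N+1}=y_N$, so it is the solution. Therefore
\begin{equation}\label{eq:F}
F_N^{(i)}(h)=\frac{(1-\zeta)(\zeta^{i-1}-\zeta^{2N+1-i})}{1+\zeta^{2N+1}}.
\end{equation}
This formula is equivalent to \cite[eq.~(13)]{YS16}. The derivation above is the classical superposition of an incident and a reflected wave (compare \cite{Mar14}).

\subsection{Bounds on the Transfer Functions}
The following estimate replaces both lemmas in \cite[Appendix~D]{YS16}.

\begin{Thm}\label{thm:pointwise}
For $h\in\mathbb{C}\setminus[-4,0]$ and $1\leq i\leq N$,
\[
|F_N^{(i)}(h)|\leq\frac{2}{\re\sqrt{1+4/h}}.
\]
\end{Thm}
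\begin{IEEEproof}
Let $w=\sqrt{1+4/h}$, so that $\re w>0$ and $w\neq1$. Put $\zeta=(w-1)/(w+1)$ and $r=|\zeta|$. Then $0<r<1$, and \eqref{eq:zeta} holds because $\zeta+\zeta^{-1}-2=4/(w^2-1)=h$. Write \eqref{eq:F} as
\[
F_N^{(i)}(h)=(1-\zeta)^2\,\frac{\zeta^{i-1}+\zeta^{i}+\dots+\zeta^{2N-i}}{1+\zeta^{2N+1}}.
\]
By the triangle inequality,
\begin{equation}\label{eq:key}
|F_N^{(i)}(h)|\leq|1-\zeta|^2\,\frac{1+r+\dots+r^{2N}}{1-r^{2N+1}}=\frac{|1-\zeta|^2}{1-r}.
\end{equation}
Since $|1-\zeta|^2=4/|w+1|^2$ and $1-r^2=4\re w/|w+1|^2$, the right-hand side equals $(1+r)/\re w$, which is less than $2/\re w$.
\end{IEEEproof}

We can now prove the theorem of Yamamoto and Smith.

\begin{Thm}\label{thm:main}
Under (A1)--(A3), the number $\sigma=\inf_{\re s>0}\re\sqrt{1+4g(s)}$ is positive, and
\[
\sup_{N\geq i}\left\|F_N^{(i)}(h(s))\right\|_\infty\leq\frac{2}{\sigma}<\infty\qquad\mbox{for all } i=1,2,\dots.
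\]
\end{Thm}
\begin{IEEEproof}
By Theorems~\ref{thm:w} and~\ref{thm:pointwise}, it suffices to show that $\sigma>0$. Let $c=Y_1(0)>0$. As $s\to0$,
\[
1+4g(s)=\frac{4k}{ms^2}\left(1+\frac{c}{k}s+O(|s|^2)\right),
\]
and one square root of this is
\begin{equation}\label{eq:laurent}
\frac{2}{s}\sqrt{\frac{k}{m}}+\frac{c}{\sqrt{km}}+O(|s|).
\end{equation}
We have $\re(1/s)\geq0$ on $\mathbb{C}_+\setminus\{0\}$. So there is an $\varepsilon>0$ such that \eqref{eq:laurent} has real part at least $c/(2\sqrt{km})$ for $s\in\mathbb{C}_+$ with $0<|s|<\varepsilon$. In particular, \eqref{eq:laurent} is the principal root $w(s)$ there. The remaining set $\{s\in\mathbb{C}_+:|s|\geq\varepsilon\}\cup\{\infty\}$ is compact in the Riemann sphere, and $\re w$ is continuous and positive on it by Theorem~\ref{thm:w}. Hence $\sigma>0$.
\end{IEEEproof}

\emph{Remark:} The saving comes from \eqref{eq:key}. In \cite{YS16} the factor $1-\zeta^{2(N-i+1)}$ in the numerator of \eqref{eq:F} is bounded by $1+r^2$. The simple lower bound $1-r^{2N+1}$ for the denominator is then too weak as $\zeta\to1$, and the phase of $\zeta^{2N+1}$ has to be followed. Keeping the numerator as a geometric series produces the same factor $1-r^{2N+1}$ above and below.

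The next result shows that (A3) loses no valid case. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{Thm}\label{thm:pole}
If (A1) and (A2) hold and (A3) fails, then for every fixed $i$
\[
\liminf_{N\to\infty}\frac1N\left\|F_N^{(i)}(h(s))\right\|_\infty>0.
\]
\end{Thm}
\begin{IEEEproof}
This is given in Appendix~\ref{ap:pole}.
\end{IEEEproof}

\subsection{Examples}
First take a spring, a damper and an inerter in parallel, so that $Y(s)=bs+c+k/s$ with $b\geq0$ and $c,k>0$. Since $\im g(j\omega)=-c/(m\omega)\neq0$ for $\omega\neq0$, and $h(0)=0$, assumptions (A1)--(A3) hold. Writing $w(j\omega)=u+jv$ gives
\[
u^2-v^2=1+\frac{4b}{m}-\frac{4k}{m\omega^2},\qquad uv=-\frac{2c}{m\omega}.
\]
Eliminating $\omega$, we obtain
\[
u^2-\left(1+\frac{4b}{m}\right)=v^2\left(1-\frac{km}{c^2}u^2\right).
\]
Comparison of signs shows that $u\geq\min\{\sqrt{1+4b/m},\,c/\sqrt{km}\}$. The transfer functions lie in $\mathcal{H}_\infty$ by Theorem~\ref{thm:main}, so their norms may be computed on the imaginary axis. Theorem~\ref{thm:pointwise} yields
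\begin{equation}\label{eq:example}
\left\|F_N^{(i)}(h(s))\right\|_\infty\leq2\max\left\{\frac{\sqrt{km}}{c},\sqrt{\frac{m}{m+4b}}\right\},\qquad1\leq i\leq N.
\end{equation}
For $i=1$ the bound of \cite{PY18a} can be smaller. On the other hand, if $g(s)=s^{-2}+\alpha s^{-1}+O(1)$ at the origin with $\alpha>0$, then \cite[Theorem~1]{PY18b} gives $\sup_N\|F_N^{(1)}(h(s))\|_\infty\geq4/(\pi\alpha)$. After frequency is rescaled by $\sqrt{k/m}$, this applies with $\alpha=c/\sqrt{km}$. Thus \eqref{eq:example} is within a factor $\pi/2$ of the best uniform bound when $c^2\leq k(m+4b)$.

Next take $m=k=1$ and
\[
Y_1(s)=1+\frac{s}{s^2+1},
\]
which is a damper in parallel with a spring and an inerter in series. Here $Y_1$ is positive real and $Y_1(0)=1$. Also $h(0)=h(j)=0$, and $\im g(j\omega)=-1/\omega\neq0$ at every other $\omega>0$. So (A1) and (A2) hold, but the norms grow at least linearly in $N$ by Theorem~\ref{thm:pole}. This is a counterexample to \cite[Theorem~7]{YS16} if that statement is read without (A3).

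\section{Conclusions}\label{sec:concl}
The boundedness theorem of Yamamoto and Smith has been deduced from a geometric series estimate in which the chain length cancels. The resulting bound depends only on the infimum of $\re\sqrt{1+4Y(s)/(ms)}$ over the right half-plane. Under the original hypotheses (A1) and (A2), uniform boundedness has been shown to hold if and only if the admittance has no imaginary-axis pole at a finite nonzero frequency.

\appendices
\section{Proof of Theorem~\ref{thm:pole}}\label{ap:pole}
We evaluate \eqref{eq:F} near the resonance $\zeta=\exp(j\pi/(2N+1))$. This choice is taken from the proof of \cite[Theorem~1]{PY18b}, where it is used at a double pole of $g$. At a simple pole, which is the case here, the lower bound stated there is zero.

\begin{IEEEproof}
Let $j\omega_0$ be a pole of $Y_1$ with $0<\omega_0<\infty$. It is simple with residue $\rho>0$, so
\[
h(j(\omega_0+\eta))=-a\eta+O(\eta^2)\quad\mbox{as }\eta\to0,\qquad a=m\omega_0/\rho>0.
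\]
Put $t=\pi/(2N+1)$ and $h_N=h(j(\omega_0+t^2/a))=-t^2+O(t^4)$. For large $N$ this number is finite and nonzero, so it lies outside $[-4,0]$ by (A2). Using the branch of $\arcsin$ that is analytic and zero at the origin, define
\[
\theta=2\arcsin\left(\tfrac12\sqrt{-h_N}\right)=t+O(t^3),\qquad\zeta=e^{j\theta}.
\]
Then $\zeta+\zeta^{-1}-2=-4\sin^2(\theta/2)=h_N$, so \eqref{eq:F} applies. Since $(2N+1)\theta=\pi+O(t^2)$, there is a constant $C$ such that
\[
0<|1+\zeta^{2N+1}|\leq Ct^2
\]
for large $N$. For fixed $i$ we also have $|1-\zeta|/t\to1$ and $\zeta^{i-1}-\zeta^{2N+1-i}\to2$. The numerator of \eqref{eq:F} therefore has modulus at least $t$ for large $N$. By continuity at the point $j(\omega_0+t^2/a)$,
\[
\left\|F_N^{(i)}(h(s))\right\|_\infty\geq|F_N^{(i)}(h_N)|\geq\frac{1}{Ct}=\frac{2N+1}{\pi C}
\]
for all large $N$.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{YS16}
K.~Yamamoto and M.~C. Smith, ``Bounded disturbance amplification for mass chains with passive interconnection,'' \emph{IEEE Trans. Automat. Contr.}, vol.~61, no.~6, pp. 1565--1574, 2016. Statements and numbering refer to arXiv:2212.12696.

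\bibitem{Bar05}
P.~Barooah and J.~P. Hespanha, ``Error amplification and disturbance propagation in vehicle strings with decentralized linear control,'' in \emph{Proc. 44th IEEE Conf. Decision Control}, 2005, pp. 4964--4969.

\bibitem{PY18a}
R.~Pates and K.~Yamamoto, ``Scale free bounds on the amplification of disturbances in mass chains,'' in \emph{Proc. Amer. Control Conf.}, 2018, pp. 6002--6005; arXiv:1802.07040.

\bibitem{PY18b}
R.~Pates and K.~Yamamoto, ``Sensitivity function trade-offs for networks with a string topology,'' arXiv:1809.07230, 2018.

\bibitem{Mar14}
D.~Martinec, I.~Herman, Z.~Hur\'ak, and M.~\v{S}ebek, ``Wave-absorbing vehicular platoon controller,'' \emph{Eur. J. Control}, vol.~20, 2014; arXiv:1311.2095.

\bibitem{And06}
B.~D.~O. Anderson and S.~Vongpanitlerd, \emph{Network Analysis and Synthesis: A Modern Systems Theory Approach}. Dover Publications, 2006.

\end{thebibliography}
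\end{document}
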